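\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\eps}{\epsilon}

\title{On the Smoothness of Multi-Step Meta-Reinforcement Learning:\\ Sampling Noise Generically Removes the Exponential Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected return of a policy after $\zeta$ steps of stochastic policy gradient, as a function of its initialization. For general smooth policies, the known bounds on the smoothness of this objective, and on the cost of optimizing it, are exponential in $\zeta$ at a fixed step size. We show that this blow-up is not generic. Draw the step sizes once, from an arbitrarily short interval, and keep them fixed. If the entropy of a sampled gradient exceeds a multiple of the expansion rate of one update, then the derivatives of the resulting objective have moments bounded \emph{independently of $\zeta$}. No noise is added to the updates, the sampling noise may be discrete, and no concavity is assumed. We prove a similar result for a constant step size and generic rewards in large MDPs, and a bound polynomial in $\zeta$ for softmax networks with generic preconditioners. The uniform bounds let us find an $\eps$-stationary point with a number of trajectories linear in $\zeta$. Finally, we show that genericity is necessary: every short interval of small step sizes contains a schedule with exponential blow-up.
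\end{abstract}

\section{Introduction}

Model-Agnostic Meta-Learning (MAML) \cite{finn} trains an initialization for later fine-tuning. In Reinforcement Learning (RL), fine-tuning uses sampled trajectories. The quantity to maximize is therefore the expected return $V_\zeta(\theta)$ after $\zeta$ \emph{stochastic} policy gradient steps from $\theta$. Fallah, Georgiev, Mokhtari and Ozdaglar \cite{fallah} gave the first convergence guarantee for this objective, with a method they call SG-MRL. Their smoothness constant grows at least as fast as $4^\zeta$, and their Remark~2 identifies this growth as the price of longer adaptation.

The exponential comes from the chain rule. Each update can stretch a perturbation by a factor $\Lambda>1$, so the outcome of one run can have a derivative of order $\Lambda^\zeta$. However, $V_\zeta$ is an average over exponentially many runs, and their derivatives may cancel. This paper asks whether they do: \emph{does the sampling noise of policy gradient make the meta-objective smooth?}

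The answer would be classical if the noise had a smooth density. In a finite Markov Decision Process (MDP) it takes finitely many values, and $V_\zeta$ is a finite sum of rough functions. We show that the answer then depends on the arithmetic of the step sizes, and that it is generically positive.

\medskip\noindent\textbf{Contributions.}
Let $q$ be, roughly, the largest probability that a batch gradient falls on a given hyperplane. Suppose that the step sizes are perturbed once and then frozen, for all tasks and for both training and testing. Our main result, Theorem~\ref{thm:main}, is that
\[
q\Lambda^{pk}<1\quad\Longrightarrow\quad \sup_\zeta\ \sup_\theta\ \E_{\rm schedule}\|\nabla^kV_\zeta(\theta)\|^p<\infty
\]
for even $p$. The expectation is outside the norm, so this describes individual deterministic schedules. With nondegenerate noise, the condition holds for any step size if the batch is large, and for any batch if the step size is small. Neither threshold depends on $\zeta$.

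For small steps, Theorem~\ref{thm:explicit} gives polynomial constants and allows degenerate noise, as in overparametrized softmax networks. Theorem~\ref{thm:reward} treats the constant-step objective of \cite{fallah} itself, with the rewards perturbed instead. Theorem~\ref{thm:conv} turns these bounds into a convergence guarantee that uses $\tilde O(\eps^{-4-3/(k-1)})$ adaptation runs. Theorem~\ref{thm:lower} shows that neither genericity nor an entropy condition can be dropped. It also shows that the standard unbiased estimator can have exponential variance while the objective is uniformly smooth.

\medskip\noindent\textbf{Related work.}
The stochastic objective and its sampling correction appear in \cite{alshedivat,stadie}. Ji et al.\ \cite{ji} analyze multi-step MAML with inner step size $O(1/\zeta)$. Later work studies the bias and variance of meta-gradients \cite{tang,feng} and federated variants \cite{beik}. A recent analysis of unrolled bilevel problems also meets exponential growth under negative curvature \cite{unroll}. Rough long-horizon landscapes have been observed in experiments \cite{metz,vuorio}. A common response is to optimize a Gaussian smoothing of the objective \cite{metz,esmaml}, which by itself says nothing about $\nabla V_\zeta$. We know of no earlier subexponential smoothness bound for general policies at a fixed scale of step size.

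For dynamics driven by continuous noise, unstable derivatives can be traded for likelihood ratios. We use this idea in the form developed by Hairer and Mattingly \cite{hm}, including their regularized control; see also the path-kernel method of Ni \cite{ni}. Those results average over the continuous noise, whereas our only continuous variables are frozen. Using several copies of a system to study frozen randomness is standard for stochastic flows \cite{dkk}, and our recursive inequalities are of Lasota--Yorke type \cite{ly}. The point specific to our setting is that the copies draw independent batches. This lets a single shared step size steer all of their coordinates.

The closest mathematical precedent is due to Peres, Simon and Solomyak \cite{pss}. For affine maps of the line with frozen random multiplicative errors, they prove absolute continuity when entropy exceeds the Lyapunov exponent. Theorem~\ref{thm:main} is a result of this kind for nonlinear maps in any dimension, with state-dependent sampling and derivatives of any order. Our counterexamples use the Fourier argument of Erd\H{o}s \cite{erdos}.

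\section{Problem formulation}

A task $i$ is an MDP of horizon $H$, drawn from a fixed distribution. Under the parameter $\theta\in\R^d$, the probability or density of a trajectory $\tau$ is $\pi_i(\tau;\theta):=\prod_h\pi_i(a_h|s_h;\theta)$ times a factor independent of $\theta$. Let $\MR_i^h(\tau)$ be the discounted reward collected from time $h$ on. We assume $\MR_i^0\in[0,R]$ with $R\ge1$, and put $J_i(\theta):=\E\,\MR_i^0(\tau)$. The sampled gradient is
\[
g_i(\tau;\theta):=\sum_{h=0}^H\big(\MR_i^h(\tau)-b_i(s_h;\theta)\big)\nabla\log\pi_i(a_h|s_h;\theta),
\]
where $b_i$ is an optional baseline. For a batch $\D$ of $N$ independent trajectories, $g_i(\D;\theta)$ denotes the average. Adaptation starts at $\theta_0=\theta$, draws each batch $\D_t$ under $\theta_{t-1}$, and sets
\begin{equation}\label{eq:V}
\theta_t=\theta_{t-1}+\alpha A_t\,g_i(\D_t;\theta_{t-1}),\qquad V_\zeta(\theta):=\E_i\,\E_{\D_1,\dots,\D_\zeta}J_i(\theta_\zeta).
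\end{equation}
The objective of \cite{fallah} is the case $A_t=I$, $b_i=0$.

\subsection{Generic schedules and generic rewards}

As in smoothed analysis \cite{st}, we perturb the problem once. Let $\omega$ be an array of independent variables with density $\varrho(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and let $\eta\in(0,1)$ be arbitrarily small. A \emph{generic schedule} is $A_t=I+\eta\sum_n\omega_{t,n}E_n$, of one of three types:
\begin{itemize}
\item \emph{scalar}: the only $E_n$ is $I$, so the step sizes are $\alpha_t=\alpha(1+\eta\omega_t)$;
\item \emph{diagonal}: the $E_n$ are the $d$ matrices $e_je_j^\top$;
\item \emph{full}: the $E_n$ are the $d^2$ matrices $e_je_l^\top$, and $\eta<1/d$.
\end{itemize}
In each case $\|A_t\|\le2$ and $\|\sum_nw_nE_n\|\le\|w\|$ for every vector $w$.

For \emph{generic rewards} we keep $A_t=I$. In task $i$, the rewards and baseline of an episode starting at state $s$ are multiplied by $1+\eta\omega_{i,s}$.

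In both models $\omega$ is held fixed in \eqref{eq:V}. Thus $V_\zeta$ is a function of $\omega$, and $\E_\omega$ denotes the expectation over this one-time draw.

\section{Meta-reinforcement learning with many adaptation steps}

Let $\Phi_t=\partial\theta_t/\partial\theta$, computed with the batches held fixed. The standard unbiased estimator of $\nabla V_\zeta$ is
\begin{equation}\label{eq:unbiased}
\Phi_\zeta^\top\nabla J_i(\theta_\zeta)+J_i(\theta_\zeta)\sum_{t=1}^\zeta\Phi_{t-1}^\top\sum_{\tau\in\D_t}\nabla\log\pi_i(\tau;\theta_{t-1}),
\end{equation}
with $J_i$ and $\nabla J_i$ estimated from fresh trajectories. SG-MRL has this form. As explained in \cite{vuorio}, unbiasedness requires that $\Phi_t$ be built from $\nabla g_i$, and not from an estimate of $\nabla^2J_i$.

The estimator \eqref{eq:unbiased} differentiates each run separately, so its variance does not benefit from cancellation between runs. We use higher-order finite differences instead, a classical device \cite{pt}. An \emph{adaptation run} from $\theta$ draws a task, performs \eqref{eq:V}, and reports the return of one further trajectory. It uses $N\zeta+1$ trajectories and has mean $V_\zeta(\theta)$. For odd $k\ge3$, let $c_l$, $|l|\le(k-1)/2$, be the weights with $\sum_lc_lf(l)=f'(0)$ for all polynomials $f$ of degree less than $k$.

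\medskip\noindent\textbf{Algorithm 1.} Given a starting point, an accuracy $\eps$, a spacing $\mu$, a step length $\beta$ and a sample size $B$, repeat the following at the current point $\theta$.
\begin{enumerate}
\item For all $j\le d$ and all $l$, let $\hat V_{j,l}$ be the mean of $B$ adaptation runs from $\theta+l\mu e_j$.
\item Set $\hat g_j=\mu^{-1}\sum_lc_l\hat V_{j,l}$.
\item If $\|\hat g\|\le3\eps/4$, return $\theta$. Otherwise replace $\theta$ by $\theta+\beta\hat g/\|\hat g\|$.
\end{enumerate}
Our results show that $\mu$ and $\beta$ need not be exponentially small in $\zeta$.

\section{Theoretical results}

Throughout, $k\ge1$ is an integer, $p\ge2$ is even, and $r:=pk$.

\begin{definition}
The $(k,p)$-smoothness of the objective is
\[
L_{k,p}(\zeta):=\sup_\theta\ \sup_{\|v_1\|=\dots=\|v_k\|=1}\big(\E_\omega\big|\nabla^kV_\zeta(\theta)[v_1,\dots,v_k]\big|^p\big)^{1/p}.
\]
\end{definition}

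\begin{assumption}\label{ass}
The functions $\log\pi_i(\tau;\cdot)$ and $g_i(\tau;\cdot)$ are $C^r$. There are $G,L>0$ and $\Gamma\ge1$ such that, for all $i,\tau,\theta$ and $1\le j\le r$,
\[
\|g_i(\tau;\theta)\|\le G,\qquad\|\nabla^jg_i(\tau;\theta)\|\le L\Gamma^{j-1},\qquad\|\nabla^j\log\pi_i(\tau;\theta)\|\le\Gamma^j .
\]
\end{assumption}

Without a baseline, this holds if the first $r+1$ derivatives of $\log\pi_i(a|s;\theta)$ are bounded. It is the higher-order version of Assumptions 2 and 3 in \cite{fallah}.

\subsection{Smoothness of the objective}

Define
\[
q:=\lim_{\delta\downarrow0}\ \sup_{i,\ \theta,\ \|u\|=1,\ c\in\R}\PP\big(|\langle u,g_i(\D;\theta)\rangle-c|\le\delta\big),\qquad\Lambda:=1+(1+\eta)\alpha L .
\]
Thus $\log(1/q)$ is a worst-case min-entropy of the batch gradient, and $\log\Lambda$ bounds the expansion rate of one update.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and consider a generic scalar schedule. If $q\Lambda^{pk}<1$, then $\sup_\zeta L_{k,p}(\zeta)<\infty$.
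\end{theorem}

\begin{corollary}\label{cor:main}
Suppose in addition to Assumption~\ref{ass} that $\operatorname{Cov}g_i(\tau;\theta)\succeq\sigma_0^2I$ for all $i,\theta$, with $\sigma_0>0$. Then the conclusion of Theorem~\ref{thm:main} holds (i) for every $\alpha$, if $N>9G^2\Lambda^{2pk}/\sigma_0^2$; and (ii) for every $N$, if $\alpha\le\sigma_0^2/(8pkG^2L)$.
\end{corollary}

For example, in contextual bandits with rewards bounded away from zero and no baseline, the covariance condition follows from uniform nondegeneracy of the Fisher matrix (Lemma~\ref{lem:var}).

The constant in Theorem~\ref{thm:main} is not explicit. Our next result gives explicit constants under a weaker noise condition. Let $\Sigma_i(\theta):=\operatorname{Cov}g_i(\D;\theta)$ and $S_i(\theta):=\sum_nE_n\Sigma_i(\theta)E_n^\top$. For the three types of schedule, $S_i$ equals $\Sigma_i$, its diagonal, and $(\operatorname{tr}\Sigma_i)I$, respectively. Put
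\[
K:=3r^2pN\Gamma+\frac{4\sqrt N}{\alpha\eta G}.
\]

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass} hold and consider a generic schedule of any type. Suppose that for some $\kappa>0$ and $\sigma\ge0$, and all $i,\theta$,
\begin{equation}\label{eq:noise}
S_i(\theta)\succeq\max\big\{\kappa\,\E_\tau\|\nabla g_i(\tau;\theta)\|,\ \sigma^2\big\}I .
\end{equation}
If $\alpha\le\min\{1/(12rL),\ \kappa/(36rpG^2)\}$, then
\[
L_{k,p}(\zeta)\le R\Big(2K\min\Big\{\zeta+1,\ \frac{12pG^2}{\sigma^2}\Big\}\Big)^k .
\]
\end{theorem}

If $S_i\succeq\sigma^2I$ with $\sigma>0$, we may take $\kappa=\sigma^2/L$. The case $\sigma=0$ covers softmax networks, whose noise can have low rank and vanishes as the policy becomes deterministic.

\begin{corollary}\label{cor:softmax}
Let $\pi_i(a|s_h;\theta)\propto\exp(f_i(s_h,a;\phi)+\nu_{h,a})$, where $\theta=(\phi,\nu)$ includes an output bias $\nu_{h,a}$ for each time and action. Suppose that the first $r+1$ derivatives of $f_i$ in $\phi$ are uniformly bounded, the first two by $G_f$ and $L_f$. Suppose also that $b_i=0$ and $\MR_i^h\in[R_0,R]$ with $R_0>0$. Then, for a generic full schedule, \eqref{eq:noise} holds with $\sigma=0$ and
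\[
\kappa=\frac{R_0^4}{8NR^3(L_f+2G_f^2+2)} .
\]
Hence $L_{k,p}(\zeta)\le R(2K(\zeta+1))^k$ for every $\alpha$ below a threshold independent of $\zeta$.
\end{corollary}

We now return to a constant step size. The next theorem applies when the number of initial states is large compared with the adaptation budget, as is typical in few-shot learning.

\begin{theorem}\label{thm:reward}
Let the unperturbed tasks satisfy Assumption~\ref{ass} and $\Sigma_i(\theta)\succeq\sigma^2I$ with $\sigma>0$, and put $c:=\sigma^2/(pG^2)$. Suppose that in each task the initial state is uniform on at least $(192pN/c)^2(\zeta+1)$ states. Then, for generic rewards and any constant step size $\alpha\le c/(72rL)$,
\[
L_{k,p}(\zeta)\le2R\,(48rK/c)^k .
\]
\end{theorem}

\subsection{Convergence of Algorithm 1}

\begin{theorem}\label{thm:conv}
Let $k\ge3$ be odd and $p=(k+1)d$. Let $M\ge1$ bound $L_{j,p}(\zeta)$ for $2\le j\le k+1$, and let $\eps,\delta\in(0,1)$. There are $\mu,\beta,B$, depending only on $k,d,R,M,\eps,\delta$, for which the following holds with probability at least $1-\delta$ over $\omega$ and the samples. Algorithm~1 returns a point $\theta$ with $\|\nabla V_\zeta(\theta)\|\le\eps$, whose value is at least that of the starting point, after
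\[
\tilde O\big(\eps^{-4-3/(k-1)}\big)
\]
adaptation runs. For fixed $k$, the hidden factor is polynomial in $d,R,M,1/\delta$ and $\log(1/\eps)$.
\end{theorem}

The constant $M$ is supplied by any of the preceding results, applied with $k+1$ in place of $k$. Under Theorem~\ref{thm:main}, Theorem~\ref{thm:explicit} with $\sigma>0$, or Theorem~\ref{thm:reward}, the number of runs is independent of $\zeta$, and the number of trajectories is linear in $\zeta$. Under Corollary~\ref{cor:softmax}, both are polynomial in $\zeta$.

\subsection{Necessity of the conditions}

\begin{theorem}\label{thm:lower}
There is a contextual bandit with four contexts, two actions, $d=1$ and a variance-minimizing baseline that has the following properties. Assumption~\ref{ass} holds for every $r$, $\operatorname{Var}g(\tau;\theta)=1/16$ for all $\theta$, and $q=1/2$ when $N=1$. Fix any $N$ and any $0<\alpha_-<\alpha_+\le2/3$. Then, for some $c>0$ and all large $\zeta$:

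\textbf{i)} For the constant step size $(\sqrt5-1)/2$, we have $\sup_{[-1,1]}|V_\zeta''|\ge e^{c\zeta}$.

\textbf{ii)} The same holds for some sequence of step sizes in $[\alpha_-,\alpha_+]$.

\textbf{iii)} If $N=1$ and $q(1+\alpha_-)^k>1$, then $\sup_{[-1,1]}|V_\zeta^{(k)}|\ge e^{c\zeta}$ for every such sequence.

\textbf{iv)} For every such sequence, the second moment of the estimator \eqref{eq:unbiased}, integrated over $\theta\in[-1,1]$, is at least $(1+\alpha_-)^\zeta/8$.
\end{theorem}

Corollary~\ref{cor:main} applies to this task. So the blow-up in (i), for large $N$, and in (ii), for small steps, is absent from generic schedules in the same range. Part (iii) shows that the order of generic smoothness is limited by the ratio of entropy to expansion rate. By (iv), an exploding meta-gradient estimator does not imply a rough objective.

\section{Conclusion and future work}

We showed that the sampling noise of policy gradient generically cancels the exponential sensitivity of individual adaptation runs. As a result, the multi-step objective can be optimized to stationarity without shrinking the step size as $\zeta$ grows.

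Several limitations remain. Theorem~\ref{thm:conv} uses moments of order proportional to $d$, so its conditions on $\alpha$ or $N$ become stricter with the dimension. Assumption~\ref{ass} excludes policies with unbounded scores. We also do not treat a small constant step size in a fixed finite MDP as $\zeta\to\infty$. By \eqref{eq:limit} below, a uniform bound for all such step sizes would give a bounded density to every Bernoulli convolution with parameter close to $1$, a question going back to Erd\H{o}s \cite{sixty}.

\appendix

\section{Intermediate Results}

Our smoothness estimates are uniform in the task, and Minkowski's inequality transfers them to the average over tasks. We therefore fix a task and drop the index $i$.

For a function $F$ on a Euclidean space, write $|F|_j:=\sup_x\|\nabla^jF(x)\|$, using the multilinear operator norm. The norm of a symmetric multilinear form on a real Hilbert space equals its supremum on the diagonal \cite{banach}. So it suffices to bound $\nabla^jF(x)[v^j]$ for unit vectors $v$, where $v^j$ denotes $j$ copies of $v$. For a fixed number of steps, Assumption~\ref{ass} and dominated convergence justify all differentiation under expectations.

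\subsection{The replica chain}

For $x=(\theta^1,\dots,\theta^p)\in\R^{pd}$, draw independent batches $\D^l$ under $\theta^l$, and draw \emph{one} random matrix $A$ with the law of $A_t$. Put
\[
X^l=\theta^l+\alpha A\,g(\D^l;\theta^l),\qquad QF(x):=\E F(X).
\]
Let $F_0(x)=\prod_lJ(\theta^l)$ and $F_t=Q^tF_0$.

\begin{lemma}\label{lem:rep}
For a generic schedule, $L_{k,p}(\zeta)^p\le|F_\zeta|_r$.
\end{lemma}
\begin{proof}
Given $\omega$, the $p$ components of the chain are independent adaptation runs. Hence $F_\zeta(x)=\E_\omega\prod_lV_\zeta(\theta^l)$. Differentiate in each $\theta^l$ along $v_1,\dots,v_k$, and set every $\theta^l=\theta$. The result is $\E_\omega(\nabla^kV_\zeta(\theta)[v_1,\dots,v_k])^p$, and $p$ is even.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:chain}
Let $u(s)$ be scalar and $y(s)$ vector valued, with $u(0)=0$. Suppose that $|u^{(b)}(0)|\le K_0^b$ and $\|y^{(b)}(0)\|\le\Lambda_0K_0^{b-1}$ for $1\le b\le j$, where $\Lambda_0\ge1$. Then
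\[
\Big|\frac{d^j}{ds^j}\Big|_{s=0}e^{u}F(y)-\nabla^jF(y(0))[y'(0)^j]\Big|\le2\Lambda_0^j\sum_{a=1}^j(j^2K_0)^a|F|_{j-a}.
\]
\end{lemma}
\begin{proof}
Use the formulas of Leibniz and Fa\`a di Bruno. Placing $b$ derivatives on $e^u$ gives a factor at most $\binom jb(jK_0)^b\le(j^2K_0)^b$. The other $j-b$ derivatives give a sum over set partitions. A partition with $j-b-e$ blocks arises from $e$ merges of pairs, so there are at most $(j^2/2)^e$ of them. Each contributes at most $\Lambda_0^jK_0^e|F|_{j-b-e}$. The term $b=e=0$ is the one subtracted. Sum the others over $b+e=a$.
\end{proof}

For a unit vector $v$ we have $QF(x+sv)=\E[e^{u(s)}F(y(s))]$. Here the batches are drawn at $x$, $u(s)$ is their log-likelihood ratio, and $y(s)$ is the update of $x+sv$ with these batches. Lemma~\ref{lem:chain} applies with $K_0=pN\Gamma$ and $\Lambda_0=1+2\alpha L$. Writing $M=\partial X/\partial x$, we get
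\begin{equation}\label{eq:top}
|\nabla^jQF(x)[v^j]|\le\big|\E\,\nabla^jF(X)[(Mv)^j]\big|+2(1+2\alpha L)^j\sum_{a=1}^j(j^2pN\Gamma)^a|F|_{j-a}.
\end{equation}
The same bound on the derivatives of $e^u$ gives $|F_0|_j\le R^p(jp\Gamma)^j\le R^pK^j$.

We will integrate by parts in $\omega$. There are no boundary terms, since $\varrho(\pm1)=0$. The score $\varrho'/\varrho$ has mean zero and second moment $\pi^2$.

\begin{lemma}\label{lem:var}
Let $\xi$ be a random vector with mean zero, and let $W\in[R_0,R]$ be a random variable, possibly dependent on $\xi$. Then $\operatorname{tr}\operatorname{Cov}(W\xi)\ge R_0^4\,\E\|\xi\|^2/(4R^2)$.
\end{lemma}
\begin{proof}
Write $W\xi=m+Y$ with $m$ constant and $\E Y=0$. From $0=\E\xi=m\E[1/W]+\E[Y/W]$ we get $\|m\|\le(R/R_0)\|Y\|_{L^2}$. Hence $\|\xi\|_{L^2}\le(\|m\|+\|Y\|_{L^2})/R_0\le2R\|Y\|_{L^2}/R_0^2$.
\end{proof}

The next lemma is a form of Morrey's inequality.

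\begin{lemma}\label{lem:sup}
Let $f$ be a $C^1$ map from $\R^d$ to a Euclidean space, and let $p\ge2d$. On any ball of radius $\rho$,
\[
\sup\|f\|\le(\rho+1)^{d/p}\big(\|f\|_p+2\|\nabla f\|_p\big),
\]
where the $L^p$ norms refer to the uniform probability measure on the concentric ball of radius $\rho+1$.
\end{lemma}
\begin{proof}
For $\|y\|\le1$ we have $\|f(x)\|\le\|f(x+y)\|+\int_0^1\|\nabla f(x+ty)\|dt$. Average over $y$. The law of $x+ty$ has density at most $((\rho+1)/t)^d$ relative to the stated measure. Apply Jensen's inequality and $\int_0^1t^{-d/p}dt\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

Put $n=pd$. Choose $q<q_1<q_2<\Lambda^{-r}$, and choose $\delta>0$ such that the supremum in the definition of $q$ is at most $q_1$. Constants below do not depend on the task, the starting point, $F$ or $\zeta$.

Write the replica chain as $x_t=x_{t-1}+\alpha_t\bg_t$, where $\bg_t$ stacks the $p$ batch gradients. Let $H_t$ be the block diagonal Jacobian of $\bg_t$. Put $M_t=I+\alpha_tH_t$ and $\Phi_t=M_t\cdots M_1$, so that $\|M_t\|\le\Lambda$. The step size $\alpha_t$ is independent of the past and of $(\bg_t,H_t)$, and it has density at most $1/(\alpha\eta)$. In particular, $M_t$ is almost surely invertible. With all batches held fixed,
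\begin{equation}\label{eq:columns}
\frac{\partial x_m}{\partial\omega_t}=\alpha\eta\,M_m\cdots M_{t+1}\bg_t=\alpha\eta\,\Phi_mz_t,\qquad z_t:=\Phi_{t-1}^{-1}M_t^{-1}\bg_t .
\end{equation}
Let $\mathbf B$ be the $n\times m$ matrix with these columns. We first show that $\mathbf B$ is well conditioned, except on an event of probability much smaller than $\Lambda^{-rm}$.

\medskip\noindent\textbf{Step 1: one step avoids a given hyperplane.}
Let $f$ be a polynomial of degree at most $n$ with $f(0)\ne0$. Write $f(a)=f(0)\prod(1-a/z)$, the product being over its complex roots $z$. Except with probability $2n\varepsilon/(\alpha\eta)$, every root is at distance at least $\varepsilon$ from $\alpha_t$. In that case $|1-\alpha_t/z|\ge\varepsilon/(\varepsilon+2\alpha)$, and so
\begin{equation}\label{eq:poly}
|f(\alpha_t)|\ge|f(0)|\big(\varepsilon/(\varepsilon+2\alpha)\big)^n .
\end{equation}

Condition on the past and fix a unit vector $u\in\R^n$. One of its $p$ blocks has norm at least $p^{-1/2}$. Conditioning also on the batches of the other replicas shows that $|\langle u,\bg_t\rangle|>\delta/\sqrt p$ with probability at least $1-q_1$. Apply \eqref{eq:poly} to $f(a)=\langle u,\operatorname{adj}(I+aH_t)\bg_t\rangle$, choosing $\varepsilon$ so that $2n\varepsilon/(\alpha\eta)=q_2-q_1$. Since $f(0)=\langle u,\bg_t\rangle$ and $|\det M_t|\le\Lambda^n$, there is a constant $\delta_1>0$ with
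\begin{equation}\label{eq:small}
\PP\big(|\langle u,M_t^{-1}\bg_t\rangle|\le\delta_1\ \big|\ \text{past}\big)\le q_2 .
\end{equation}

\medskip\noindent\textbf{Step 2: $m$ steps span the space.}
We build a subspace $U$, starting from $\{0\}$. At step $t\le m$, if $U\ne\R^n$, choose a unit vector $e\perp U$ as a function of the past. Call the step a success if $|\langle e,z_t\rangle|>\delta_1\Lambda^{-m}$, and in that case add $z_t$ to $U$. Since $\|\Phi_{t-1}^{-\top}e\|\ge\Lambda^{-m}$, the conditional probability of failure is at most $q_2$ by \eqref{eq:small}. The event $\mathcal E_1$ of fewer than $n$ successes therefore has probability at most
\[
\sum_{j<n}\binom mjq_2^{m-j}\le(m+1)^nq_2^{m-n}.
\]
Because $q_2\Lambda^r<1$, we can fix $m$ such that $\PP(\mathcal E_1)\le\Lambda^{-rm}/8$.

Next apply \eqref{eq:poly} to $f(a)=\det(I+aH_t)$. It gives a constant $\delta_2>0$ such that the event $\mathcal E_2=\{\min_{t\le m}|\det M_t|<\delta_2\}$ also has probability at most $\Lambda^{-rm}/8$.

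Outside $\mathcal E_1\cup\mathcal E_2$, the $n$ successful columns of $\mathbf B$ have determinant at least $\delta_2^m(\alpha\eta\delta_1\Lambda^{-m})^n$ in absolute value. The first expression in \eqref{eq:columns} shows that $\|\mathbf B\|$ is bounded. Hence $\mathbf B\mathbf B^\top\succeq\lambda_0I$ there, for a constant $\lambda_0>0$.

\medskip\noindent\textbf{Step 3: integration by parts.}
Fix $1\le j\le r$ and a unit vector $v$. Lemma~\ref{lem:chain}, applied to $m$ steps, gives
\[
|\nabla^jQ^mF(x)[v^j]|\le\big|\E\,\nabla^jF(x_m)[(\Phi_mv)^j]\big|+C\sum_{a<j}|F|_a .
\]
Put $\lambda=\lambda_0\Lambda^{-rm}/4$ and decompose $\Phi_mv=\mathbf Bw+\rho$, where
\[
w=\mathbf B^\top(\lambda I+\mathbf B\mathbf B^\top)^{-1}\Phi_mv,\qquad\rho=\lambda(\lambda I+\mathbf B\mathbf B^\top)^{-1}\Phi_mv .
\]
We always have $\|\rho\|\le\Lambda^m$, and $\|\rho\|\le\Lambda^m\lambda/\lambda_0$ outside $\mathcal E_1\cup\mathcal E_2$. Therefore
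\[
\big|\E\,\nabla^jF(x_m)[\rho,(\Phi_mv)^{j-1}]\big|\le\Lambda^{rm}\big(\PP(\mathcal E_1\cup\mathcal E_2)+\lambda/\lambda_0\big)|F|_j\le\tfrac12|F|_j .
\]

For the other part, hold the batches fixed and put $\varphi(\omega)=\nabla^{j-1}F(x_m)[(\Phi_mv)^{j-1}]$. Since $\partial\Phi_m/\partial\omega$ is bounded,
\[
\nabla^jF(x_m)[\mathbf Bw,(\Phi_mv)^{j-1}]=\langle w,\nabla_\omega\varphi\rangle+O(|F|_{j-1}).
\]
The joint density of $\omega$ and the batches is $\ell\prod_t\varrho(\omega_t)$, where $\ell$ is the likelihood of the batches. Integration by parts gives
\[
\E\langle w,\nabla_\omega\varphi\rangle=-\E\Big[\varphi\Big(\operatorname{div}_\omega w+\langle w,\nabla_\omega\log\ell\rangle+\sum_tw_t\frac{\varrho'}{\varrho}(\omega_t)\Big)\Big].
\]
The quantities $w$, $\partial w/\partial\omega$ and $\nabla_\omega\log\ell$ are bounded, by Assumption~\ref{ass} and because $m$ and $\lambda>0$ are fixed. So this term is also $O(|F|_{j-1})$. We have proved
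\[
|Q^mF|_j\le\tfrac12|F|_j+C\sum_{a<j}|F|_a\qquad(1\le j\le r).
\]

Now $|F_t|_0\le R^p$ for all $t$, and $F_0,\dots,F_{m-1}$ have bounded derivatives up to order $r$. Induction on $j$ gives $\sup_t|F_t|_j<\infty$ for all $j\le r$. Lemma~\ref{lem:rep} completes the proof. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:main}.}
For a unit vector $u$, the variable $Y=\langle u,g(\tau;\theta)\rangle$ satisfies $|Y|\le G$ and $\operatorname{Var}Y\ge\sigma_0^2$. By the Berry--Esseen theorem, the distribution function of the batch mean is within
\[
\frac{0.56\,\E|Y-\E Y|^3}{(\operatorname{Var}Y)^{3/2}\sqrt N}\le\frac{1.12\,G}{\sigma_0\sqrt N}
\]
of the Gaussian one with the same mean and variance. Hence $q\le3G/(\sigma_0\sqrt N)$, which gives (i).

If $Y$ lies in an interval of length $2N\delta$ with probability $q'$, then $\sigma_0^2\le(2N\delta)^2+4G^2(1-q')$. Conditioning on $N-1$ trajectories and letting $\delta\to0$ gives $q\le1-\sigma_0^2/(4G^2)$. Since $\Lambda^{pk}<e^{2\alpha Lpk}$, (ii) follows. \qed

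\section{Proof of Theorem \ref{thm:explicit} and Corollary \ref{cor:softmax}}\label{app:explicit}

Here a single step suffices. Fix $1\le j\le r$ and a unit vector $v=(v^1,\dots,v^p)$. Let $\mathbf B$ now be the matrix whose $n$-th column is $(E_ng(\D^l;\theta^l))_{l\le p}$. Then $\partial X/\partial\omega=\alpha\eta\mathbf B$ and $\|\mathbf B\|^2\le pG^2$. Define
\[
w=\frac{\mathbf B^\top v}{pG^2},\qquad y=\langle v,\mathbf Bw\rangle,\qquad\rho=Mv-\mathbf Bw .
\]
The vector $w$ does not depend on $\omega$. Moreover $\|w\|\le1/(\sqrt pG)$ and $\|\mathbf Bw\|^2\le y\le1$.

\medskip\noindent\textbf{The residual.}
Let $\lambda_l$ be the mean of $\|\nabla g(\tau;\theta^l)\|$ over $\tau\in\D^l$, and put $z=\alpha\sum_l\lambda_l\|v^l\|^2\le\alpha L$. The $l$-th block of $\Delta:=Mv-v$ has norm at most $2\alpha\lambda_l\|v^l\|$. Since $\alpha L\le1/24$, we get $\|\Delta\|^2\le z/6$ and $\|Mv\|^2\le1+4z+z/6$. Hence
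\[
\|\rho\|^2\le\|Mv\|^2-y+2\sqrt y\,\|\Delta\|\le\|Mv\|^2-\frac y2+2\|\Delta\|^2\le1+5z-\frac y2 .
\]
Using $rz\le1/12$, we obtain
\begin{equation}\label{eq:res}
\|\rho\|\,\|Mv\|^{j-1}\le(1+5z)^{r/2}\Big(1-\frac y3\Big)^{1/2}\le(1+3rz)\Big(1-\frac y6\Big)\le1+3rz-\frac y6 .
\end{equation}
A second moment is at least the variance, and the batches of different replicas are independent. Therefore
\begin{equation}\label{eq:y}
\E y=\frac1{pG^2}\sum_n\E\Big(\sum_l\langle v^l,E_ng(\D^l;\theta^l)\rangle\Big)^2\ge\frac1{pG^2}\sum_l\langle v^l,S(\theta^l)v^l\rangle .
\end{equation}
By \eqref{eq:noise} and the bound on $\alpha$, we have both $\E y\ge36r\,\E z$ and $\E y\ge c:=\sigma^2/(pG^2)$. So the expectation of \eqref{eq:res} is at most $1-\E y/12\le1-c/12$.

\medskip\noindent\textbf{The controlled part.}
Let $\partial_w=\langle w,\nabla_\omega\rangle$ and $\varphi=\nabla^{j-1}F(X)[(Mv)^{j-1}]$. Then
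\[
\alpha\eta\,\nabla^jF(X)[\mathbf Bw,(Mv)^{j-1}]=\partial_w\varphi-(j-1)\nabla^{j-1}F(X)[\partial_w(Mv),(Mv)^{j-2}].
\]
We have $(1+2\alpha L)^r\le1.2$ and $\|\partial_w(Mv)\|\le\alpha\eta L\|w\|$. The batches are independent of $\omega$, so integration by parts gives $|\E\,\partial_w\varphi|\le1.2\,\pi\,|F|_{j-1}/(\sqrt pG)$. Since $rL\le1/(12\alpha)$, it follows that
\begin{equation}\label{eq:ibp}
\big|\E\,\nabla^jF(X)[\mathbf Bw,(Mv)^{j-1}]\big|\le\frac{4\sqrt N}{\alpha\eta G}|F|_{j-1}.
\end{equation}
The factor $\sqrt N$ is slack here, and is used in Appendix~\ref{app:reward}.

\medskip\noindent\textbf{Iteration.}
Combining these estimates with \eqref{eq:top} yields
\begin{equation}\label{eq:ly}
|QF|_j\le(1-c/12)|F|_j+\sum_{a=1}^jK^a|F|_{j-a}.
\end{equation}
Let $T=\min\{\zeta+1,12/c\}\ge1$. We show by induction on $j$ that $|F_t|_j\le R^p(2KT)^j$ for all $t\le\zeta$. The case $j=0$ is clear. For $j\ge1$, both $|F_0|_j$ and the sum in \eqref{eq:ly} are at most
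\[
R^p\sum_{a=1}^jK^a(2KT)^{j-a}\le R^p(2KT)^j/T .
\]
Since $\sum_{s=0}^\zeta(1-c/12)^s\le T$, the claim follows. Take $j=r$ and apply Lemma~\ref{lem:rep}. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:softmax}.}
Bounded derivatives of the logits give Assumption~\ref{ass}. At a fixed state, let $u_a(\theta)$ be the logit of action $a$. Then
\[
\nabla^2\log\pi(a)=\sum_{a'}\pi(a')(\nabla^2u_a-\nabla^2u_{a'})-\operatorname{Cov}_{a'\sim\pi}(\nabla u_{a'}).
\]
Bounding the covariance by the second moment about $\nabla u_a$ gives $\|\nabla^2\log\pi(a)\|\le(2L_f+4G_f^2+4)(1-\pi(a))$. With $\chi:=\sum_h\E[1-\pi(a_h|s_h)]$, we get $\E\|\nabla g\|\le R(2L_f+4G_f^2+4)\chi$.

The component of $g$ along the biases of time $h$ is $\MR^h\xi_h$, where $\xi_h=e_{a_h}-\pi(\cdot|s_h)$. Here $\E\xi_h=0$ and $\E\|\xi_h\|^2=\E[1-\pi(a_h|s_h)]$. Lemma~\ref{lem:var} gives $\operatorname{tr}\Sigma\ge R_0^4\chi/(4NR^2)$. Comparing the two bounds proves \eqref{eq:noise}. \qed

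\section{Proof of Theorem \ref{thm:reward}}\label{app:reward}

Run $p$ replicas with the same perturbed rewards. Add a step $\zeta+1$ in which each replica draws one more batch and records its mean return. The expected product of the records is $\E_\omega\prod_lV_\zeta(\theta^l)$. As in Lemma~\ref{lem:rep}, it suffices to bound the $r$-th derivative of this function.

Each step uses $pN$ initial states. All of these are independent and uniform, whatever the parameters and $\omega$ are. Call a step \emph{clean} if each of its initial states occurs exactly once in the whole experiment, and let $\T$ be the set of steps that are not clean. Put $\vartheta=(c/192)^2$. Given the states of any collection of other steps, a step repeats one of them, or one of its own, with probability at most $\vartheta$.

\medskip\noindent\textbf{The recursion given $\T$.}
Let $\mathcal H_t$ consist of the initial states of steps $1,\dots,t$, together with $\omega_s$ for the states $s$ used in those of these steps that belong to $\T$. Let $W_t(x)$ be the expected product of the records, given $\T$ and $\mathcal H_t$, when the replicas are placed at $x$ after step $t$. The states of a clean step are never used again, so $W_{t-1}(x)=\E[W_t(X)\mid\T,\mathcal H_{t-1}]$. Let $b_{t,j}$ be the supremum of $|W_t|_j$ over $\mathcal H_t$. Then $b_{t,0}\le(2R)^p$ and $b_{\zeta,j}\le(2R)^pK^j$. We claim that
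\begin{equation}\label{eq:rec}
b_{t-1,j}\le\gamma_tb_{t,j}+\sum_{a=1}^jK^ab_{t,j-a},\qquad\gamma_t:=(1-c/12)(1+2\cdot\mathbf 1_{t\in\T}).
\end{equation}
The conditioning does not change the likelihood ratios, and all reward multipliers are at most $2$. So \eqref{eq:top} still applies. For $t\in\T$ it gives \eqref{eq:rec} directly, because $(1+2\alpha L)^r\le1.2\le\gamma_t$.

At a clean step, the $pN$ variables $\omega_s$ are independent of each other and of the step's trajectories, and $W_t$ does not depend on them. Take $\mathbf B,w,y,z$ as in the scalar case of Appendix~\ref{app:explicit}, computed from the unperturbed gradients. Let $\partial_w=w\sum_s\partial/\partial\omega_s$, summed over these $pN$ variables. Again $\partial_wX=\alpha\eta\mathbf Bw$ and $\|\partial_w(Mv)\|\le\alpha\eta L|w|$. The score now has $L^2$ norm $\pi\sqrt{pN}$, so \eqref{eq:ibp} holds as stated. The pointwise bound \eqref{eq:res} is unchanged.

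By symmetry, the initial states of the step are conditionally uniform among tuples of distinct states not seen before. This law is within total variation distance $\vartheta$ of the independent one. Since $0\le y\le1$, \eqref{eq:y} gives $\E y\ge c-\vartheta\ge3c/4$. Also $3rz\le c/24$. The expectation of \eqref{eq:res} is thus at most $1-c/12$, which proves \eqref{eq:rec}.

\medskip\noindent\textbf{Averaging over $\T$.}
Unroll \eqref{eq:rec} from $b_{0,r}$, treating the bound on $b_{\zeta,j}$ as a drop to order $0$ at step $\zeta+1$. At most $(t+1)^{r-1}$ sequences of orders first reach $0$ at step $t+1$. Each has at most $r$ drops, and $\gamma_s\ge1/2$. Hence
\[
b_{0,r}\le(2R)^p(2K)^r\sum_{t=0}^\zeta(t+1)^{r-1}\prod_{s\le t}\gamma_s .
\]

Let $\mathcal A$ be a nonempty set of steps. Reveal the steps outside $\mathcal A$ first, and then those in $\mathcal A$, in either increasing or decreasing order. If $\mathcal A\subseteq\T$, every step of $\mathcal A$ repeats an already revealed state, or one of its own, in at least one of the two orders. So in one order at least half of them do. It follows that
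\[
\PP(\mathcal A\subseteq\T)\le2\cdot2^{|\mathcal A|}\vartheta^{|\mathcal A|/2}\le(c/48)^{|\mathcal A|}.
\]
Expanding the product gives $\E\prod_{s\le t}\gamma_s\le(1-c/12)^t(1+c/24)^t\le(1-c/24)^t$. Finally, $\sum_t(t+1)^{r-1}x^t\le(r-1)!\,(1-x)^{-r}$ for $0\le x<1$. Thus $\E b_{0,r}\le(2R)^p(48rK/c)^r$, and we take $p$-th roots. \qed

\section{Proof of Theorem \ref{thm:conv}}

In both models the returns lie in $[0,2R]$. Put $\rho=8R/\eps+1$, and let $\Theta$ be the ball of radius $\rho$ about the starting point. For $2\le j\le k+1$, the Frobenius norm of $\nabla^jV_\zeta(\theta)$ has $L^p(\omega)$ norm at most $d^{j/2}M$. Apply Lemma~\ref{lem:sup} to $\nabla^2V_\zeta$ and $\nabla^kV_\zeta$, and then use Fubini's theorem and Markov's inequality. With probability at least $1-\delta/2$, both derivatives are bounded on $\Theta$ by
\[
\bar L:=3(4/\delta)^{1/p}d^{(k+1)/2}M(\rho+1)^{1/(k+1)} .
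\]

Fix such an $\omega$. Set $\beta=\eps/(2\bar L)$ and $\mu=c'_k(\eps/(\sqrt d\,\bar L))^{1/(k-1)}$, where $c'_k\le1/k$ is small enough. By Taylor's theorem, the bias of $\hat g$ is $O_k(\sqrt d\,\bar L\mu^{k-1})\le\eps/8$ at every point within distance $8R/\eps$ of the start. Take $B=\tilde O(dR^2/(\mu\eps)^2)$. By Hoeffding's inequality, with probability at least $1-\delta/2$ the sampling error is at most $\eps/8$ in each of the first $16R\bar L/\eps^2+1$ iterations.

Consider one of these iterations, at a point within distance $8R/\eps$ of the start. There $\|\hat g-\nabla V_\zeta\|\le\eps/4$. If the algorithm stops, then $\|\nabla V_\zeta\|\le\eps$. Otherwise the derivative along $\hat g/\|\hat g\|$ is at least $\eps/2$ and the step stays in $\Theta$. So the value increases by at least $\beta\eps/2-\bar L\beta^2/2=\beta\eps/4$.

The total increase is at most $2R$. By induction, the path has length at most $8R/\eps$, and it has at most $16R\bar L/\eps^2$ steps. Each iteration uses at most $kdB$ runs. The total is
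\[
\tilde O\big(d^{2+1/(k-1)}R^3\,\bar L^{(k+1)/(k-1)}\,\eps^{-4-2/(k-1)}\big).
\]
The dependence of $\bar L^{(k+1)/(k-1)}$ on $\eps$ is $O(\eps^{-1/(k-1)})$, which gives the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{The task.}
Choose a smooth, compactly supported $\psi$ such that
\[
\psi(\theta)=\theta\ \text{ on }[-1,1],\qquad\psi(\theta)=\pm3-\theta\ \text{ on }\pm[2,4],\qquad1\le\pm\psi\le2\ \text{ on }\pm[1,2],
\]
and $\Delta:=\int_{-3}^3\psi>0$. Let $(u_1(\theta),u_2(\theta))$ be a smooth plane curve of speed $\sqrt2$ that equals $(\theta,\theta)$ on $[-4,4]$ and eventually winds around a circle at each end. The context $s=(\xi,l)$ is uniform on $\{\pm1\}\times\{1,2\}$. Put
\[
f_s(\theta)=\int_0^\theta\psi+\frac\xi4u_l(\theta),\qquad\pi(1|s;\theta)=\frac12+\frac{f_s(\theta)}R,\qquad R=4\max_s\sup|f_s| .
\]
Action $1$ has reward $R$ and action $0$ has reward $0$, so $J'=\psi$. With the baseline $b(s;\theta)=R\,\pi(0|s;\theta)$, both actions give $g=f_s'(\theta)$. In particular, this baseline minimizes the variance.

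All derivatives of $f_s$ are bounded and $\pi\in[1/4,3/4]$, so Assumption~\ref{ass} holds. The variance of $g$ is $(u_1'^2+u_2'^2)/32=1/16$. No short interval contains three of the four values $\psi\pm u_l'/4$, and they coincide in pairs on $[-4,4]$. Thus $q=1/2$ when $N=1$.

\medskip\noindent\textbf{The limiting objective.}
Let the step sizes lie in $[\alpha_-,2/3]$. The interval $[-4,4]$ is invariant, and on it
\[
\theta_t=\theta_{t-1}+\alpha_t\big(\psi(\theta_{t-1})+\bar\xi_t/4\big),
\]
where $\bar\xi_t$ is a mean of $N$ independent signs. Put
\[
P_t=\prod_{s\le t}(1+\alpha_s)^{-1},\qquad w_t=\alpha_tP_t=P_{t-1}-P_t,\qquad Z=\frac14\sum_{t\ge1}w_t\bar\xi_t .
\]
We claim that for some $c_0>0$ and some constants $C_\zeta$, uniformly for $\theta\in[-1,1]$,
\begin{equation}\label{eq:limit}
V_\zeta(\theta)=C_\zeta+\Delta\,\PP(\theta+Z>0)+O(e^{-c_0\zeta}).
\end{equation}

Let $T$ be the first time at which $|\theta_T|\ge1/2$. Up to that time $P_t\theta_t=\theta+\frac14\sum_{s\le t}w_s\bar\xi_s$, which is within $P_t/4$ of $\theta+Z$. So $\theta_T$ has the sign of $\theta+Z$. A run of $\lceil2/\alpha_-\rceil$ batches whose signs all point away from $0$ forces an exit. Hence $T$ has an exponential tail, uniformly in $\theta$.

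After time $T$, the iterate moves outward by at least $\alpha_-/4$ per step until it enters $\pm[2,4]$, where it stays. There $\theta_t\mp3$ obeys the contracting recursion $Y_t=(1-\alpha_t)Y_{t-1}+\alpha_t\bar\xi_t/4$. Let $Y_t$ be the solution with $Y_0=0$, which does not depend on $\theta$. On $\{T\le\zeta/2\}$ we have $J(\theta_\zeta)=J(\pm3)-Y_\zeta^2/2$ up to an exponentially small error. This proves \eqref{eq:limit}.

\medskip\noindent\textbf{Proof of (i) and (ii).}
The characteristic function of $Z$ is $\chi(\lambda)=\prod_t\cos^N(\lambda w_t/(4N))$. Suppose that $|\chi|$ is bounded below along an increasing geometric sequence $\lambda_n$. Integrating by parts in \eqref{eq:limit} gives, for $\lambda\ge1$,
\[
\int_{-1}^1e^{\mathrm i\lambda\theta}V_\zeta'(\theta)\,d\theta=\Delta\chi(\lambda)+O(\lambda e^{-c_0\zeta}).
\]
The left side is at most $2(\sup|V_\zeta'|+\sup|V_\zeta''|)/\lambda$ in modulus, and $\sup|V_\zeta'|\le R+2\sup|V_\zeta''|$, with all suprema over $[-1,1]$. Choosing $\lambda_n$ of order $e^{c_0\zeta/2}$ shows that $\sup|V_\zeta''|$ is exponentially large. It remains to find such sequences.

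For (i), let $\phi=(1+\sqrt5)/2$, so that $w_t=\phi^{-t-1}$. At $\lambda_n=4N\pi\phi^n$ we have
\[
|\chi(\lambda_n)|\ge\prod_{j\in\mathbb Z}|\cos(\pi\phi^j)|^N>0,
\]
because $\phi^j$ is within $\phi^{-|j|}$ of an integer and is never a half-integer. This is the argument of \cite{erdos}.

For (ii), put $v_\pm=\alpha_\pm/(1+\alpha_\pm)$ and choose the steps in turn. As $\alpha_t$ ranges over $[\alpha_-,\alpha_+]$, the weight $w_t$ ranges over $[P_{t-1}v_-,P_{t-1}v_+]$. Let $n_t$ be the least integer with $3^{-n_t}\le P_{t-1}(v_+-v_-)$. We can then arrange that $w_t=m_t3^{-n_t}$ for an integer $1\le m_t\le\bar m:=3v_+/(v_+-v_-)$. Since $P_t$ decays geometrically, $n_t$ takes each value a bounded number of times.

At $\lambda_n=4N\pi3^n$, the factors of $|\chi|$ with $n_t\le n$ equal $1$. A factor with $n_t=n+j$, $j\ge1$, is at least $\min_{1\le m\le\bar m}|\cos(\pi m3^{-j})|^N$. These minima are positive, because $m3^{-j}$ is never a half-integer, and they are $1-O(9^{-j})$. So $\inf_n|\chi(\lambda_n)|>0$.

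\medskip\noindent\textbf{Proof of (iii).}
Take the $k$-th finite difference of $V_\zeta$ at the points $x_j=1/4+(2j-1)P_t$, $0\le j\le k$. For $j\ge1$ we have $\PP(x_j+Z>0)=1$. If the first $t$ signs are negative, then $x_0+Z\le-P_t/2$. So $\PP(x_0+Z>0)\le1-2^{-t}$. Let $t=\lfloor c_0\zeta/2\rfloor$. By \eqref{eq:limit}, the finite difference is at least $\Delta2^{-t-1}$ in modulus for large $\zeta$. Hence
\[
\sup|V_\zeta^{(k)}|\ge\Delta2^{-t-1}(2P_t)^{-k}\ge\Delta2^{-k-1}\big((1+\alpha_-)^k/2\big)^t .
\]

\medskip\noindent\textbf{Proof of (iv).}
Condition on the contexts of the $\zeta$ batches. The iterates are then deterministic and the scores have mean zero. So the estimator \eqref{eq:unbiased} has conditional mean $dJ(\theta_\zeta)/d\theta$. The inverse affine updates $x\mapsto(x-\alpha_t\bar\xi_t/4)/(1+\alpha_t)$ preserve $[-1,1]$. Thus there is a subinterval of $[-1,1]$, of length $P_\zeta/2$, that adaptation maps affinely onto $[1/2,1]$. On it the conditional mean is at least $1/(2P_\zeta)$. By Jensen's inequality, the integrated second moment is at least $1/(8P_\zeta)\ge(1+\alpha_-)^\zeta/8$. \qed

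\end{document}
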